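# Sharp Overlap Thresholds for Iterated Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Unified covariate adjustment (UCA) covers many causal estimands, and its influence functions have polynomial variance whenever the outcome and the weights are bounded. We ask how far this property extends. We study *iterated back-door adjustment* (IBD) for finite-valued variables, in which each of $m$ back-door adjustments is applied to the distribution produced by the previous one. Suppose all cumulative weights are at most $B$ almost surely and the outcome is bounded. The worst-case efficiency bound then has a sharp threshold at

$$B_\star=\exp(4-4\sin d)=3.6897\ldots,\qquad d=\cos d .$$

Below $B_\star$, it is bounded uniformly in $m$. Above $B_\star$, it is exponential in $m$, even for an identified effect of one binary treatment on a binary outcome. Finite-sample estimation has a second threshold $B_{\star\star}\in(B_\star,2e]$, for finite models whose pairwise mixtures also obey the weight bound. Between the thresholds, the best rate that is uniform in $m$ is polynomial but slower than $n^{-1/2}$. We determine its exponent for all but countably many $B$. Above $B_{\star\star}$, constant accuracy can require exponentially many samples, even when the model contains only two distributions.

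## 1 Introduction

Identification writes a causal effect as a functional of the observed distribution, and estimation evaluates that functional from samples. The usual link between the two tasks is overlap: the weights that convert the observed distribution into the interventional one should be bounded.

For the sequential back-door adjustment (SBD), this link is reliable. With an outcome in $[0,1]$ and cumulative weights at most $B$, the influence function has variance at most $B$ for any number $m$ of stages. Jung, Tian and Bareinboim (2024) enlarged SBD to the UCA class and gave a scalable, doubly robust estimator. The leading term of their finite-sample guarantee is governed by the variances of partial influence functions. By their Theorem 3, these variances are at most $(m+1)^2B^2$ when the ratio nuisances are at most $B$.

That paper names the napkin estimand as an effect outside UCA, and leaves the extension of its framework to such effects open. We show that, once the napkin is iterated, the link between bounded weights and moderate variance fails at an exact value of $B$. The obstacle is statistical, so additional computation does not remove it. Table 1 summarizes the results.

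| Class | Weight bound | Worst-case variance | Best rate uniform in $m$ |
|---|---|---|---|
| SBD | any $B$ | $O(1)$ | $n^{-1/2}$ |
| IBD | $B<B_\star$ | $O(1)$ | $n^{-1/2}$ |
| IBD | $B_\star<B<B_{\star\star}$ | $e^{\Theta(m)}$ | polynomial, slower than $n^{-1/2}$ |
| IBD | $B>B_{\star\star}$ | $e^{\Theta(m)}$ | no convergence |

Table 1: Scope. Outcomes lie in $[0,1]$, and $B$ is fixed. Rates refer to the two-element classes of Corollary 1.

Our contributions are as follows:

1. We find the exact weight bound beyond which the efficiency bound of IBD can grow exponentially. The positive result holds for arbitrary adjustment sets. The matching examples are causal models on one explicit family of graphs.
2. We give matching upper and lower bounds on the finite-sample rate, and a variational formula for its exponent and for the second threshold.

**Notations.** All observed variables take finitely many values. We write $\mathbb E_P$ and $\mathbb V_P$ for the mean and variance under $P$, and $\langle x\rangle^{r}:=\operatorname{sgn}(x)|x|^r$. Positive constants $C$ and $\kappa$ may change between lines and never depend on $m$ or on the sample size $n$.

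**Structural causal models.** We use structural causal models (SCMs) with mutually independent exogenous variables (Pearl, 2000). An SCM is *compatible* with a graph if each mechanism reads only its graphical parents and its exogenous inputs, and two mechanisms share an exogenous input only when a bidirected edge joins them.

**Related work.** Repeated reweighting is the fixing operation of Richardson et al. (2023). It underlies the nested weighting estimators of Bhattacharya et al. (2022). Influence functions are available for general identifiable effects (Jung et al., 2021), the napkin graph (Guo et al., 2025), and nested Markov models (Nabi et al., 2026; Wei, 2026). These works treat a fixed graph, whereas we study how the efficiency bound grows with the graph. Valliant (2004) studies variance estimation after several survey weighting steps.

The closest negative result is due to Schulman and Srivastava (2016). They show that identification can have condition number $\exp(\Omega(N^{0.49}))$ on $N$ vertices; see also Gordon et al. (2021). Bhattacharyya et al. (2020) give sample lower bounds in terms of a positivity parameter and graph degree. Our lower bounds hold while all cumulative weights stay below a constant, and we determine that constant exactly. To our knowledge, the existence of such thresholds is new.

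The proofs borrow several classical ideas. The upper bound uses a special function in the manner of Burkholder (1984). The matching construction uses the price duality of von Neumann (1945) and averaging over large boxes, as in Følner (1955). The passage to minimax rates follows Le Cam (1973) and Donoho and Liu (1991).

## 2 Iterated Back-door Adjustment

**Definition 1 (Iterated back-door adjustment).** *Let $\mathbf V\sim P$ contain an outcome $Y$ and binary variables $X_1,\dots,X_m$, and let $\mathbf S_t\subseteq\mathbf V\setminus\{X_t\}$. Set $P_0:=P$ and*

$$g_t:=P_{t-1}(X_t=1\mid\mathbf S_t),\qquad P_t:=\frac{X_t}{g_t}P_{t-1},\qquad \pi_t:=\frac{P_t}{P}.\tag{1}$$

*The **IBD** estimand is $\psi(P):=\mathbb E_{P_m}[Y]$. We say that $P$ has **$B$-overlap** if, for every $t$, $g_t>0$ holds $P_{t-1}$-almost surely and $\pi_t\le B$ holds $P$-almost surely.*

The cumulative weights $\pi_t$ correspond to the ratio nuisances of UCA. We set $\pi_0:=1$, and call a value of $\mathbf S_t$ a *stratum*.

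**Example 1 (SBD as IBD).** *Take $\mathbf S_t$ to be the entire history before $X_t$. Let $\Delta_0,\dots,\Delta_m$ be the increments of the $P_m$-martingale $\psi,\mathbb E_{P_m}[Y\mid\mathbf S_1],\dots,\mathbb E_{P_m}[Y\mid\mathbf S_m],Y$. The influence function is $\sum_t\pi_t\Delta_t$ (Bang and Robins, 2005). Its terms are orthogonal, so its variance is at most $B\,\mathbb V_{P_m}[Y]$.*

Latent confounding can force a later adjustment to drop variables used by an earlier one.

**Example 2 (Iterated napkin as IBD).** *Let $\mathcal G_m$ consist of the directed path*

$$Z_1\to X_1\to Z_2\to X_2\to\cdots\to Z_m\to X_m\to Y$$

*and a bidirected edge from each $Z_t$ to every later vertex except $X_t$. Take $\mathbf S_t=\{Z_t\}$. For $m=2$, deleting $Z_2$ and adding $X_1\to X_2$ gives the napkin graph.*

A *dropout law* on these variables is one in which all variables after the first $X_t=0$ equal $0$, and each $Z_t$ is nonzero otherwise.

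**Proposition 1 (Expressiveness).** *Take $\mathbf S_t=\{Z_t\}$, and suppose $g_t>0$ holds $P_{t-1}$-almost surely for every $t$.*

1. *Every SCM that is compatible with $\mathcal G_m$ and induces $P$ satisfies $\mathbb E[Y\mid\mathrm{do}(X_m=1)]=\psi(P)$.*
2. *If $P$ is a dropout law, such an SCM exists.*

## 3 Overlap Thresholds for Iterated Back-door Adjustment

We obtain the influence function by iterating the augmented weighting formula of Robins et al. (1994). Set $f_m:=Y$ and, for $t=m,\dots,1$,

$$\mu_t:=\mathbb E_{P_t}[f_t\mid\mathbf S_t],\qquad f_{t-1}:=\mu_t+\frac{X_t}{g_t}(f_t-\mu_t).\tag{2}$$

**Proposition 2 (Influence function).** *Extend $\psi(P)=\sum_{\mathbf v}P_m(\mathbf v)Y(\mathbf v)$ to unnormalized measures with the same support as $P$. Then $\partial\psi/\partial P(\mathbf v)=f_0(\mathbf v)$, and the nonparametric influence function is $\varphi:=f_0-\psi(P)$.*

Thus $\mathbb V_P[\varphi]$ is the asymptotic variance of the debiased estimator with exact nuisances.

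**Theorem 1 (Variance threshold).** *Let $d=0.7390\ldots$ solve $d=\cos d$, and put $B_\star:=\exp(4-4\sin d)$.*

1. *Every IBD with $B$-overlap satisfies*

$$\mathbb V_P[\varphi]\le\mathbb V_{P_m}[Y]\times\begin{cases}2/\log(B_\star/B)&\text{if }B<B_\star,\\ 1+2B_\star m&\text{if }B=B_\star,\\ B^m&\text{if }B>B_\star.\end{cases}$$

2. *Fix $B>B_\star$. For all large $m$, some SCM compatible with $\mathcal G_m$ has $B$-overlap and $\mathbb V_P[\varphi]\ge e^{\kappa m}$. Its outcome is binary, and its alphabet sizes depend only on $B$. At this law, $\mathbb V_P[\varphi]$ is the efficiency bound for $\mathbb E[Y\mid\mathrm{do}(X_m=1)]$, even when the graph and $B$ are known.*

In these examples, weighting with the true $\pi_m$ has variance at most $B$ per sample. The exponential cost therefore comes from having to learn the weights.

### 3.1 Error analysis

Finite-sample errors depend on lower moments of $\varphi$ as well as on its variance.

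**Definition 2 (Critical weight bounds).** *For $p\in[1,2]$, $\nu\ge1$ and $\theta\in[0,1]$, let*

$$H_{p,\nu}(\theta):=\sup_{c\ne0}\Big\{\theta(p-1-pc)+\nu\langle c\rangle^{p-1}-(\nu-1)|c|^p\Big\}.\tag{3}$$

*With the convention $1/\infty=0$, define*

$$\log B_p:=\sup_{\nu\ge1}\int_0^1\frac{d\theta}{H_{p,\nu}(\theta)},\qquad B_{\star\star}:=\sup_{1\le p\le2}B_p.\tag{4}$$

**Proposition 3.** *We have $B_2=B_\star$, and $B_p>B_\star$ for all $p<2$ sufficiently close to $2$. Moreover, $B_1\le e<B_\star<B_{\star\star}\le2e$.*

**Theorem 2 (Moment bound).** *Let $p\in(1,2]$ and $B<B_p$. Every IBD with $B$-overlap satisfies*

$$\mathbb E_P|f_0|^p\le\frac{2\,\mathbb E_{P_m}|Y|^p}{\log(B_p/B)}.\tag{5}$$

*The same bound holds with $(\varphi,Y-\psi)$ in place of $(f_0,Y)$.*

We state finite-sample results for finite models. This separates the cost of repeated adjustment from the cost of fitting a large nuisance class.

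**Definition 3 ($B$-class).** *For a fixed IBD with $Y\in[0,1]$, a finite set $\mathcal P$ of laws is a **$B$-class** if $(1-s)P+sQ$ has $B$-overlap for all $P,Q\in\mathcal P$ and $s\in[0,1]$.*

Any finite subset of a convex model with $B$-overlap is a $B$-class.

**Theorem 3 (Finite sample guarantee and lower bounds).**

1. *Let $p\in(1,2]$ and $B<B_p$. Let $\hat P$ maximize the likelihood over a $B$-class $\mathcal P$, given $n$ i.i.d. samples from $P\in\mathcal P$. With probability at least $1-\epsilon$,*

$$|\psi(\hat P)-\psi(P)|\le C\Big(\frac{\log(|\mathcal P|/\epsilon)}{n}\Big)^{1-1/p},$$

*where $C$ depends only on $p$ and $B$.*

2. *Let $p\in(1,2]$, and suppose $B>B_r$ for all $r\in[p,2]$. There are $\kappa>0$ and $\beta<1-1/p$ with the following property. For every $n\ge2$, there are two SCMs compatible with $\mathcal G_m$, with $m=O(\log n)$, whose laws form a $B$-class. Every estimator based on $n$ samples has error at least $\kappa n^{-\beta}$ with probability at least $1/3$ under one of them. The outcome is binary, and the alphabet sizes do not depend on $n$.*

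3. *If $B>B_{\star\star}$, part 2 holds with $\beta=0$. Hence some constant accuracy requires $e^{\Omega(m)}$ samples on $\mathcal G_m$.*

**Corollary 1 (Exact exponent).** *Let $\mathcal R_n(B)$ be the supremum of the minimax mean absolute error over all $m$, all IBD estimands and all two-element $B$-classes. Put*

$$\gamma(B):=\sup\{1-1/p:\ 1<p\le2,\ B<B_p\},\qquad\sup\emptyset:=0.$$

*Then $\mathcal R_n(B)=n^{-\gamma(B)+o(1)}$ at every continuity point $B>1$ of $\gamma$. Since $\gamma$ is monotone, this excludes at most countably many $B>1$.*

For every $B\in(B_\star,B_{\star\star})$, part 1 of Theorem 3 gives a polynomial rate. Part 2, with $p=2$, shows that the optimal rate is polynomially slower than $n^{-1/2}$.

**Scope of the overlap condition.** The weights are bounded almost surely, and our hard laws have structural zeros. One could instead require $\prod_t\max g_t^{-1}\le B$, which also constrains sequences of strata that never occur. Under that stronger condition, Eq. (A.6) gives $\mathbb V_P[\varphi]\le B\,\mathbb V_{P_m}[Y]$.

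## 4 A Worked Example

A four-group population already gives exponential variance for every $B>4$. Let groups $o,i,u,v$ have unnormalized masses

$$1,\qquad1,\qquad2(w-1),\qquad(b-2)w,\qquad\text{where }b>2,\ w>1.$$

At stage 1, groups $o$ and $i$ form a stratum, and $o$ drops out. At stage 2, groups $i,u,v$ form a stratum, and $v$ drops out. The two propensities are $1/2$ and $2/b$, so the largest weight is $b$.

If the mass of $o$ is changed to $1+x$, the final mass of $i$ is

$$(2+x)\,\frac{bw+x}{2w+x}.$$

Its derivative at $x=0$ is $a=b/2-(b-2)/(2w)$. The initial mass of $o$ is $M=1/b$ times the final mass of $i$.

Now chain $k$ rescaled copies, with group $i$ of each copy acting as group $o$ of the next. Weights do not accumulate across copies, because $o$ drops out immediately. Derivatives, however, multiply. The first group has probability of order $M^k$ and influence of order $a^k$, so the variance is at least of order $(Ma^2)^k$.

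As $w\to\infty$, we have $Ma^2\to b/4$. For example, the masses $(1,1,28,45)$ give weights at most $5$ and variance at least $\kappa(1.152)^k$. Reaching $B_\star$ takes the finer construction of Appendix A.5.

## 5 Conclusions

Bounded weights control the variance of UCA at every level of overlap. For IBD, they control it up to $B_\star$ and no further, and they cease to give any uniform rate beyond $B_{\star\star}$. Any extension of UCA that covers iterated napkins and retains a polynomial variance guarantee therefore needs an assumption beyond a constant almost-sure weight bound.

Our positive results concern IBD with atomic interventions, not every identifiable effect. The thresholds for stochastic policies, and a closed form for $B_{\star\star}$, remain open.

---

# Supplement to "Sharp Overlap Thresholds for Iterated Covariate Adjustment"

## A Proofs

### A.1 Proof of Proposition 1

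**Part 1.** Put $\mathbf W_1:=\mathbf V$. For $t\ge2$, let $\mathbf W_t$ be the vector of variables after $X_{t-1}$ under $\mathrm{do}(X_{t-1}=1)$. We show by induction that its law is the corresponding margin of $P_{t-1}$.

Let $(Z_t^*,X_t^*)$ be the first two coordinates of $\mathbf W_t$. The vertex $X_t$ has no bidirected edge to $Z_t$ or to a later vertex. Its exogenous inputs are therefore independent of $(Z_t^*,\mathbf W_{t+1})$, and so $X_t^*\perp\mathbf W_{t+1}\mid Z_t^*$. On the event $X_t^*=1$, we have $\mathbf W_t=(Z_t^*,1,\mathbf W_{t+1})$. Hence, for any function $h$,

$$\mathbb E_{P_t}[h(Z_{t+1},\dots,Y)]=\mathbb E\Big[\frac{X_t^*}{g_t(Z_t^*)}h(\mathbf W_{t+1})\Big]=\mathbb E[h(\mathbf W_{t+1})].$$

The case $t=m$ is the claim.

**Part 2.** Draw $\mathbf W_{m+1}$ from the law of $Y$ under $P_m$. For $t=m,\dots,1$, use fresh noise to draw $Z_t^*$ from the $P_t$-conditional law of $Z_t$, given that the variables after $X_t$ equal $\mathbf W_{t+1}$. With a fresh uniform variable $U_t$, set

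$$\mathbf W_t:=\begin{cases}(Z_t^*,1,\mathbf W_{t+1})&\text{if }U_t<g_t(Z_t^*),\\(Z_t^*,0,\dots,0)&\text{otherwise.}\end{cases}$$

The value $(z,1,\mathbf w)$ has probability $P_t(z,\mathbf w)g_t(z)=P_{t-1}(z,1,\mathbf w)$. The value $(z,0,\dots,0)$ has probability $P_t(z)(1-g_t(z))=P_{t-1}(Z_t=z,X_t=0)$. By induction, $\mathbf W_1\sim P$.

Now use the structural equations

$$Z_t:=X_{t-1}Z_t^*,\qquad X_t:=\mathbb 1\{U_t<g_t(Z_t)\},\qquad Y:=X_m\mathbf W_{m+1},$$

with $X_0:=1$ and $g_t:=0$ off the $P_{t-1}$-support of $Z_t$. They generate $\mathbf W_1$. The variable $U_t$ enters only $X_t$ and $Z_1,\dots,Z_{t-1}$. All other noise enters only the $Z$'s and $Y$. The SCM is thus compatible with $\mathcal G_m$. ∎

### A.2 Proof of Proposition 2

For a fixed function $f$ and a stratum $S$ of stage $t$,

$$\sum_SP_tf=P_{t-1}(S)\,\frac{\sum_SP_{t-1}X_tf}{\sum_SP_{t-1}X_t}.$$

Write $\mu$ for the fraction. The derivative in $P_{t-1}(\mathbf v)$, for $\mathbf v\in S$, is $\mu+X_t(\mathbf v)(f(\mathbf v)-\mu)/g_t$. The chain rule gives the first claim. Also $\mathbb E_{P_{t-1}}[f_{t-1}]=\mathbb E_{P_t}[f_t]$, so $\mathbb E_P[f_0]=\psi(P)$. ∎

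### A.3 Proof of Proposition 3

**Elementary bounds.** Each $H_{p,\nu}$ is a supremum of affine functions of $\theta$, so it is convex. Taking $c=1$ gives $H_{p,\nu}\ge1-\theta$. For $p>1$, taking $c=1-1/p$ gives

$$H_{p,\nu}\ge c^p+\nu c^{p-1}(1-c)\ge c^{p-1}\ge\tfrac12,$$

because $(1+1/y)^y\le2$ for $0<y\le1$. For $p=1$, letting $c\downarrow0$ gives $H_{1,\nu}\ge1$, and hence $B_1\le e$. In all cases,

$$H_{p,\nu}(\theta)\ge\max\{1-\theta,\tfrac12\}.\tag{A.1}$$

Integrating the reciprocal gives $B_{\star\star}\le2e$.

When $p>1$ and $\nu=1$, the function $H_{p,\nu}$ is infinite almost everywhere. So for $p>1$ we may restrict to $\nu>1$, where it is finite and continuous.

**The value of $B_2$.** Put $\tau:=\nu-1$. For $p=2$, the expression in (3) has the unique maximizer $c=(\nu-2\theta)/(2\tau)$ over $\mathbb R$, and

$$H:=H_{2,\nu}(\theta)=\theta+\tau c^2=\tau(c-\tfrac12)^2+\frac{2+\tau}{4}=\frac{(2\theta-1)^2+\nu^2-1}{4\tau}.\tag{A.2}$$

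Writing $\nu=1/\sin\omega$ with $0<\omega<\pi/2$, we obtain

$$\int_0^1\frac{d\theta}{H}=\frac{4\omega(1-\sin\omega)}{\cos\omega}.$$

The logarithmic derivative of the right side is $1/\omega-1/\cos\omega$. The maximum is therefore attained at $\omega=d$, and equals $4(1-\sin d)$.

**The derivative at $p=2$.** Fix $\nu=1/\sin d$, so that $0.48<\tau<0.5$. For $p$ near $2$, the maximizers in (3) lie in a fixed compact set, on which the objective and its $p$-derivative are jointly continuous. The maximizer at $p=2$ is unique. The derivative of the maximum is then the derivative of the objective at that maximizer (Danskin, 1967):

$$G:=\partial_pH_{p,\nu}(\theta)\big|_{p=2}=\theta(1-c)+(\theta+\nu/2)\,c\log|c|,\qquad\theta=\nu/2-\tau c.$$

The same compactness makes $H_{p,\nu}$ uniformly Lipschitz in $p$, so we may differentiate (4) under the integral. It suffices to show that $\int G/H^2\,dc>0$. The range of $c$ contains $[-1/2,3/2]$ and lies inside $(-1,2)$.

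- For $c\ge1$, the bound $c\log c\ge c-1$ gives $G\ge0$.
- For $0<c<1$, the bound $c\log c\ge-(1-c^2)/2$ gives $G\ge-c(1-c)(\frac12+\tau-\frac{\tau c}2)\ge-c(1-c)$.
- For $-1<c<0$, we have $c\log|c|>0$ and $\theta\ge\tau|c|$. Hence $G\ge\theta+\theta|c|\ge H$.

By (A.2), $H>0.62$ everywhere, and $H<9/8$ for $c\in[-1/2,0]$. Therefore

$$\int\frac G{H^2}\,dc\ge\frac49-\frac1{6(0.62)^2}>0.$$

So $B_p>B_2$ for $p<2$ close to $2$. ∎

### A.4 Proof of Theorem 2

Fix $\nu>1$ such that $\sigma:=\int_0^1d\theta/H-\log B\ge0$, where $H:=H_{p,\nu}$. Let $\Theta$ solve $\Theta'=H(\Theta)$ with $\Theta(0)=0$. By (A.1), $s/2\le\Theta(s)\le1$ on $[0,\sigma+\log B]$. Since $1\le\pi_t\le B$ on the support of $P_t$, we may define

$$\mathcal E_t:=\mathbb E_{P_t}\big[\Theta(\sigma+\log\pi_t)\,|f_t|^p\big].$$

We claim that

$$\mathcal E_0\le\mathcal E_1\le\dots\le\mathcal E_m\le\mathbb E_{P_m}|Y|^p.\tag{A.3}$$

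Fix a stratum of stage $t$. It has the same probability under $P_{t-1}$ and $P_t$. On this stratum, write $g_t=e^{-\lambda}$ and $\mu_t=\mu$, and let $\mathbb E$ denote conditional expectation under $P_t$. For $s\in[0,\lambda]$, put

$$f:=\mu+e^s(f_t-\mu),\qquad\theta:=\Theta(\sigma+\log\pi_t-s),$$

$$J(s):=e^{-s}\,\mathbb E[\theta|f|^p]+(1-e^{-s})|\mu|^p.$$

The conditional contribution of the stratum to $\mathcal E_t$ is $J(0)$. Its conditional contribution to $\mathcal E_{t-1}$ is at most $J(\lambda)$, because units with $X_t=0$ have $f_{t-1}=\mu$ and $\Theta\le1$.

Differentiate $J$, and add a multiple of $\mathbb E[f-\mu]=0$:

$$e^sJ'(s)=\mathbb E\Big[-(\theta+H(\theta))|f|^p+p\theta\langle f\rangle^{p-1}(f-\mu)+|\mu|^p+\nu\langle\mu\rangle^{p-1}(f-\mu)\Big].$$

If $f=0$, the integrand is $(1-\nu)|\mu|^p\le0$. Otherwise, with $c=\mu/f$, it equals

$$|f|^p\big\{\theta(p-1-pc)+\nu\langle c\rangle^{p-1}-(\nu-1)|c|^p-H(\theta)\big\}\le0.$$

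Thus $J(\lambda)\le J(0)$, which proves (A.3). Since $\mathcal E_0\ge(\sigma/2)\,\mathbb E_P|f_0|^p$, optimizing over $\nu$ gives (5). Replacing $Y$ by $Y-\psi$ subtracts $\psi$ from every $f_t$, which gives the centered version. ∎

### A.5 Helper lemmas for the lower bounds

**Structure of the proof.** We generalize the two-stage device of Section 4 to *gadgets*. Lemma A.1 finds reweighting steps that increase a $p$-th moment whenever $B>B_p$. Lemma A.2 assembles these steps into a gadget. Lemma A.3 makes the gadget shrink mass, so that many copies fit inside one probability distribution.

**Schemes.** A *scheme* is a finite set of atoms with positive masses $P$, together with $T$ stages. At each stage, the remaining atoms are partitioned into strata and some atoms leave. At least one atom of each stratum stays. An atom is *idle* at a stage if it lies in a designated stratum from which nobody leaves.

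Equations (1) and (2) apply to schemes, with $X_t$ the indicator of staying. For each atom, record its stratum numbers $Z_t\ge1$, its indicators $X_t$ and its outcome, writing zeros after it leaves. After normalization, this gives a dropout law with the same $g_t$, $\pi_t$ and $f_0$. By Proposition 1, it is induced by an SCM compatible with $\mathcal G_T$.

**Gadgets.** A *gadget* is a scheme with an atom $o$ that leaves at stage 1 and a nonempty set $I$ of atoms that never leave. Taking $Y=\mathbb 1_I$, define

$$M:=P(o)/P_T(I),\qquad a:=|f_0(o)|.$$

If $P(o)$ is multiplied by $1+x$, then $P_T(I)$ is multiplied by some factor $1+F(x)$. The function $F$ is smooth for $x>-1$, and $F(0)=0$. By Proposition 2, $|F'(0)|=Ma$. The gadget is *$B$-admissible* if all its weights are strictly below $B$.

To compose two gadgets, rescale the first so that the final mass of $I_1$ equals the mass of $o_2$, and delete $o_2$. Run the first gadget with the atoms of the second idle. Then run the second, with $I_1$ in place of $o_2$ and the other remaining atoms of the first idle. The composite, with $o=o_1$ and $I=I_2$, satisfies

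$$F=F_2\circ F_1,\qquad M=M_1M_2,\qquad a=a_1a_2.\tag{A.4}$$

Each atom gains weight in only one of the two gadgets. Composition therefore preserves admissibility.

**Moves.** We build schemes backward in time. Fix $p\in[1,2]$, $\Lambda>\log B_p$ and an integer $N$. Put $g:=e^{-\Lambda/N}$ and $\delta:=1-g$.

A *particle* $(w,j,f)$ has mass $w>0$, level $j\in\{0,\dots,N\}$, value $f\in\mathbb R$ and energy $w|f|^p$. A *move* takes finitely many particles $(w_i,j_i,f_i)$ with $j_i\ge1$ and mass-weighted mean value $\mu$. It replaces them by

$$\big(gw_i,\ j_i-1,\ \mu+(f_i-\mu)/g\big)$$

and adds a *newborn* particle $(\delta\sum_iw_i,\ N,\ \mu)$. This is Eq. (2) for one stratum with propensity $g$, where the newborn is the group that leaves. The *surplus* of a move is the vector in $\mathbb R^{N+1}$ of output energy minus input energy at each level.

**Lemma A.1 (Positive surplus).** *For large $N$, some finite family of moves has positive total surplus at every level. All its input and output values can be taken nonzero.*

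*Proof.* The total surpluses of finite families form a convex cone. Suppose this cone misses the open positive orthant. By separation, there is a nonzero vector $(\theta_0,\dots,\theta_N)\ge0$ whose inner product with every surplus is nonpositive.

A move on two equal masses of level $j$ and values $\pm1$ gives $g^{1-p}\theta_{j-1}\le\theta_j$. So we may normalize to $0\le\theta_0\le\dots\le\theta_N=1$. Define

$$\Gamma_j(f):=g\theta_{j-1}\big|f+(\delta/g)(f-1)\big|^p+\delta-\theta_j|f|^p.$$

For $f>1>f'$, the particles $(1-f',j,f)$ and $(f-1,j',f')$ have mean value $1$. Their move gives $(1-f')\Gamma_j(f)+(f-1)\Gamma_{j'}(f')\le0$, that is,

$$\frac{\Gamma_j(f)}{f-1}\le\frac{\Gamma_{j'}(f')}{f'-1}.$$

Choose $\nu$ so that $-\nu\delta$ lies between the supremum of the left side and the infimum of the right side. Using continuity at $f=1$, we obtain

$$\Gamma_j(f)+\nu\delta(f-1)\le0\qquad\text{for all }j\ge1,\ f\in\mathbb R.$$

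Taking $f=0$ shows that $\nu\ge1$. For $f\ne0$, convexity gives

$$\big|f+(\delta/g)(f-1)\big|^p\ge|f|^p+p(\delta/g)\langle f\rangle^{p-1}(f-1).$$

Substitute this bound, divide by $|f|^p$, and take the supremum over $c=1/f$. The result is

$$\theta_j-\theta_{j-1}\ge\delta H_{p,\nu}(\theta_{j-1}),\qquad j=1,\dots,N.\tag{A.5}$$

Put $h_j:=H_{p,\nu}(\theta_j)$. By (A.1) and (A.5), $1/2\le h_j\le1/\delta$ for $j<N$. By convexity, $H_{p,\nu}\le\max\{h_{j-1},h_j\}$ on $[\theta_{j-1},\theta_j]$. So for $1\le j<N$,

$$\int_{\theta_{j-1}}^{\theta_j}\frac{d\theta}{H_{p,\nu}}\ge\delta\min\{1,h_{j-1}/h_j\}\ge\delta\big(1-\log_+(h_j/h_{j-1})\big).$$

Convexity also implies that the sequence $h_j$ is first nonincreasing and then nondecreasing. The $\log_+$ terms therefore sum to at most $\log(2/\delta)$, and

$$\log B_p\ge\delta\big(N-1-\log(2/\delta)\big).$$

The right side tends to $\Lambda>\log B_p$ as $N\to\infty$. This is a contradiction for large $N$.

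Finally, adding a constant to all input values adds the same constant to all output values. A suitable small constant makes every value nonzero and keeps the surplus positive. □

**Lemma A.2 (Amplifying gadget).** *If $p\in[1,2]$ and $B>B_p$, some $B$-admissible gadget has $Ma^p>1$.*

*Proof.* Take $\log B_p<\Lambda<\log B$ and the family from Lemma A.1. Let $E_j^{\rm in}$ and $E_j^{\rm out}$ be its total input and output energies at level $j$. Choose $\rho>1$ with $E_j^{\rm out}\ge\rho E_j^{\rm in}$ for all $j$.

Let $u_1,\dots,u_R$ be the distinct values that occur in the family. For $k\in\mathbb Z^R$, write $u^k:=\prod_iu_i^{k_i}$. The *$k$-copy* of a move multiplies all values by $u^k$ and all masses by $|u^k|^{-p}$. It is a move with the same energies. In this copy, give the label $k+e_i$ to a particle whose original value was $u_i$, where $e_i$ is the $i$-th unit vector. A particle with label $l$ then has value $u^l$.

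Fix $T$. In round $s=1,\dots,T$, perform the $k$-copies of all moves for $\|k\|_\infty\le T-s$, with masses multiplied by $\rho^{s-1}$. The initial population consists of the inputs of round 1.

We check that each round supplies the next. At level $j$ and label $l$, round $s+1$ needs energy at most $\rho^sE_j^{\rm in}$. It needs none unless $l=k+e_i$ for some $i$ and some $\|k\|_\infty\le T-s-1$. For such a label, $\|l-e_{i'}\|_\infty\le T-s$ for every $i'$. Round $s$ therefore produces energy $\rho^{s-1}E_j^{\rm out}\ge\rho^sE_j^{\rm in}$ at that level and label. Particles with the same label have the same value, so the demand can be met by cutting these particles into pieces. Unused pieces remain idle.

Apply each cut proportionally in all earlier rounds, and take the particles present after round $T$ as atoms. Let stage $T+1-s$ have one stratum for each move of round $s$, consisting of the pieces that the move transformed and its newborn. The newborn leaves, and all atoms outside these strata are idle. Each such stratum has propensity $g$, so reweighting restores the masses from before round $s$. With $Y$ equal to the initial values, the particle values obey Eq. (2). Each atom is an input to at most $N$ moves, so all weights are at most $g^{-N}=e^\Lambda<B$.

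Let $o$ be a newborn of round $T$. Let $I_1,\dots,I_L$ be the initial particles, viewed as sets of atoms, with values $y_1,\dots,y_L$. With constants independent of $T$,

$$P(o)|f_0(o)|^p\ge\kappa\rho^T,\qquad L\le CT^R,\qquad P_T(I_\ell)|y_\ell|^p\le C.$$

Each pair $(o,I_\ell)$ defines a gadget with parameters $(M_\ell,a_\ell)$. Since (2) is linear in $Y$, we have $|f_0(o)|\le\sum_\ell|y_\ell|a_\ell$. Hence some $\ell$ satisfies

$$M_\ell a_\ell^p\ge\frac{P(o)|f_0(o)|^p}{L^p\,P_T(I_\ell)|y_\ell|^p}\ge\frac{\kappa\rho^T}{T^{Rp}}.$$

This exceeds $1$ for large $T$. □

**Lemma A.3 (Mass control).** *Let $p\in[1,2]$, and suppose $B>B_r$ for all $r\in[p,2]$. Then some $B$-admissible gadget has $M<1<Ma^p$.*

*Proof.* First let $p=2$. By Proposition 3, there are $p_0\in(1,2)$ and $B'$ with $B_2<B'<\min\{B,B_{p_0}\}$. Lemma A.2 gives a $B'$-admissible gadget with $Ma^2>1$. Apply Theorem 2 with exponent $p_0$ to its $k$-fold composite. This gives $(Ma^{p_0})^k\le C$ for every $k$. Hence $Ma^{p_0}\le1<Ma^2$, which forces $a>1$ and $M<1$.

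For general $p$, let $\mathcal U$ be the set of $r\in[p,2]$ for which some $B$-admissible gadget has $Ma^r>1$ and $M<1$. Define $\mathcal U'$ in the same way with $M\ge1$. Both sets are open in $[p,2]$. They cover it by Lemma A.2, and $2\in\mathcal U$. If they are disjoint, connectedness gives $p\in\mathcal U$.

Otherwise, take $r\in\mathcal U\cap\mathcal U'$, with corresponding gadgets satisfying $M_1<1\le M_2$. Compose $k$ copies of the second with the least number of copies of the first that makes $M<1$. Then

$$M_1\le M<1,\qquad Ma^r\ge(M_2a_2^r)^k.$$

So $a\to\infty$ as $k\to\infty$, and $Ma^p>1$ for large $k$. □

**The chain law.** Given a gadget with $M<1$ and $T$ stages, compose $k$ copies, with the last copy scaled to total mass $1$. Counted from the end, the copies have total masses $1,M,M^2,\dots$. Add an always idle atom with mass $1$ and outcome $0$. The total mass then lies in $[2,\,1+1/(1-M)]$.

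Normalize, and call the resulting dropout law the *chain law*. It has $m=kT$, binary $Y$, and alphabet sizes independent of $k$. Moreover,

$$\psi(P)\ge\kappa,\qquad\kappa M^k\le P(o)\le M^k,\qquad|f_0(o)|=a^k.$$

Other values of $m$ are obtained by adding stages at which every atom is idle.

### A.6 Proof of Theorem 1

**Part 1.** The case $B<B_\star$ is Theorem 2 with $p=2$. For the other cases, center $Y$ so that $\psi=0$. By (2),

$$\mathbb E_{P_{t-1}}[f_{t-1}^2]=\mathbb E_{P_t}\Big[\mu_t^2+\frac{(f_t-\mu_t)^2}{g_t}\Big]\le\mathbb E_{P_t}\Big[\frac{f_t^2}{g_t}\Big]\le\mathbb E_{P_t}[\pi_tf_t^2].\tag{A.6}$$

Iterating gives the bound $B^m$.

If $B=B_\star$, then (A.3) holds with $\nu=1/\sin d$ and $\sigma=0$. On the support of $P_t$,

$$\pi_t-1\le B\log\pi_t\le2B\,\Theta(\log\pi_t).$$

Each step of (A.6) therefore increases the second moment by at most $2B\mathcal E_t\le2B\,\mathbb V_{P_m}[Y]$.

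**Part 2.** Take the gadget of Lemma A.3 with $p=2$, and its chain law $P$. Since $a>1$ and $0\le\psi\le1$,

$$\mathbb V_P[\varphi]\ge P(o)(a^k-1)^2\ge\kappa(Ma^2)^k,$$

which is exponential in $m$.

For small $|s|$, the law $(1+s\varphi)P$ is a dropout law with $B$-overlap. By Proposition 1, it is induced by a compatible SCM. In this submodel, the Fisher information at $s=0$ and the derivative of the causal effect both equal $\mathbb V_P[\varphi]$. Its Cramér–Rao bound is thus $\mathbb V_P[\varphi]$, which matches the nonparametric bound. ∎

### A.7 Proof of Theorem 3

**Part 1.** Let $q:=p/(p-1)\ge2$. For $P,Q\in\mathcal P$, put $P^s:=(1-s)P+sQ$ and $D(P,Q):=1-\sum\sqrt{PQ}$.

The map $s\mapsto\psi(P^s)$ is continuous on $[0,1]$. Indeed, reweighting is continuous on strata of positive limiting mass, where the limiting propensity is positive, and it preserves the total mass of every other stratum. For $0<s<1$, Proposition 2, Theorem 2 and Hölder's inequality give

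$$\Big|\frac d{ds}\psi(P^s)\Big|\le C\Big(\sum\frac{|Q-P|^q}{(P^s)^{q-1}}\Big)^{1/q}\le C\min\{s,1-s\}^{-1/p}\Big(\sum\frac{(Q-P)^2}{P+Q}\Big)^{1/q}.$$

The last sum is at most $4D(P,Q)$. Since $p>1$, integration over $s$ gives

$$|\psi(P)-\psi(Q)|\le C\,D(P,Q)^{1/q}.$$

By Markov's inequality for the square root of the likelihood ratio, $\Pr(\hat P=Q)\le(1-D(P,Q))^n$. A union bound gives $D(P,\hat P)\le\log(|\mathcal P|/\epsilon)/n$ with probability at least $1-\epsilon$. This proves part 1. With the variance bound of Example 1, the same argument gives the SBD rate in Table 1.

**Parts 2 and 3.** Take the gadget of Lemma A.3, with $p=1$ for part 3. Since $Ma^p>1$, we can choose $K$ with

$$M^{1-1/p}<K<Ma=|F'(0)|.$$

Write $\min\{1,K\}=M^\beta$. Then $\beta<1-1/p$ if $p>1$, and $\beta=0$ if $p=1$.

Choose $\eta\in(0,1)$ so small that, whenever $|x|\le\eta$, we have $|F(x)|\ge K|x|$ and the gadget remains $B$-admissible after its mass at $o$ is multiplied by $1+x$.

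Let $P$ be the chain law with $k$ copies. Define $Q^x$ by moving mass $xP(o)$ from the always idle atom to $o$. By (A.4), the $(i+1)$-th copy receives the relative perturbation $F^{\circ i}(x)$, and

$$\psi(Q^x)=\psi(P)\big(1+F^{\circ k}(x)\big).$$

Increase $x$ from $0$ until $\max_{0\le i\le k}|F^{\circ i}(x)|$ first reaches $\eta$. This happens at some $x\le\eta$. Set $Q:=Q^x$. Every mixture of $P$ and $Q$ has the form $Q^y$ with $0\le y\le x$, and so has $B$-overlap. Thus $\{P,Q\}$ is a $B$-class, and both laws are induced by compatible SCMs.

For some $i\le k$ we have $|F^{\circ i}(x)|=\eta$, and all later iterates stay in $[-\eta,\eta]$. Hence

$$|\psi(P)-\psi(Q)|\ge\psi(P)\,\eta K^{k-i}\ge\kappa M^{\beta k},\qquad\mathrm{TV}(P,Q)\le M^k.$$

Choose $k:=\lceil\log(3n)/\log(1/M)\rceil$. Then $m=O(\log n)$, the two effects differ by at least $\kappa n^{-\beta}$, and $\mathrm{TV}(P^n,Q^n)\le1/3$.

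The events that an estimator is closer than half this difference to $\psi(P)$, or to $\psi(Q)$, are disjoint. Their probabilities under $P^n$ and $Q^n$, respectively, therefore sum to at most $4/3$. One of them is at most $2/3$, as claimed. ∎

### A.8 Proof of Corollary 1

Integrating the tail bound of Theorem 3(1) gives $\mathcal R_n(B)\le Cn^{-(1-1/p)}$ whenever $B<B_p$. Together with $\mathcal R_n(B)\le1$, this is the upper bound.

If $\gamma(B)=1/2$, the lower bound is the usual two-point bound for a Bernoulli mean, with $m=1$ and $X_1\equiv1$. Otherwise, take any $p\in(1,2]$ with $1-1/p>\gamma(B)$. By continuity, some $B'<B$ has $\gamma(B')<1-1/p$. Then $B_r\le B'<B$ for all $r\in[p,2]$, and Theorem 3(2) gives $\mathcal R_n(B)\ge\kappa n^{-(1-1/p)}$. Letting $1-1/p$ decrease to $\gamma(B)$ completes the proof. ∎
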